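# Asymptotically optimal estimating equations for longitudinal data without consistent roots. A sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we determine how rapidly a working correlation matrix may vary with the regression parameter in the martingale estimating equations of Balan, Dumitrescu and Schiopu-Kratina. We consider a Gaussian linear model with a common design matrix, $p\ge2$ parameters and $m>p$ observations per individual. For every $c>0$, we construct an asymptotically optimal equation whose working matrices are well conditioned and have derivatives at most $e^{cn}$, but which has no root within a fixed distance of the true parameter. This holds for every true parameter, with probability tending to one, and almost surely for all large $n$ if $p\ge3$. Conversely, for well-conditioned working matrices, smooth links and bounded designs with linearly growing information, derivatives of size $e^{o(n)}$ guarantee strongly consistent roots. For $p=1$, no bound on the derivative is needed. In the Gaussian model, for regular sequences of bounds on the error and the derivative of the working matrices, we find necessary and sufficient conditions for these bounds to guarantee consistent, $\sqrt n$-consistent, or efficient roots.

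## 1 Introduction

### 1.1 Background

In the generalized estimating equations of [11], a working matrix takes the place of the unknown correlation matrix of an individual's responses. The asymptotic theory of these equations was developed in [15] and [1]. Balan, Dumitrescu and Schiopu-Kratina [2] allowed the working matrix $\mathcal R^*_{i-1}(\beta)$ of individual $i$ to depend both on the preceding individuals and on the parameter. Their equation is

$$\mathbf g_n^*(\beta):=\sum_{i=1}^n\mathbf X_i^T\mathbf A_i(\beta)^{1/2}\mathcal R_{i-1}^*(\beta)^{-1}\mathbf A_i(\beta)^{-1/2}(\mathbf y_i-\mu_i(\beta))=0.\tag{1}$$

The two main theorems of [2] have hypotheses of different kinds. (We use the numbering of the arXiv version.) Theorem 3.9 shows that (1) is asymptotically optimal in the sense of [8] when the working matrix is consistent at each fixed $\beta$. It imposes no growth condition on $\partial\mathcal R_n^*/\partial\beta$. Theorem 4.13 gives strongly consistent roots, and its conditions $(C_3)$ and $(C_5)$ require, at the least, that this derivative stay bounded.

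The later articles [6] and [7] weaken the hypotheses and allow random covariates, but still rely on the asymptotic equicontinuity of the normalized derivative of $\mathbf g_n^*$. They also observe that, under their hypotheses, the accuracy of the working matrix plays no role in consistency.

This leaves two questions. Does an asymptotically optimal equation (1) always have a consistent root? If not, how far can the restriction on the derivative be relaxed? Inconsistent estimators and spurious roots have a long history (see [3], [10], [14]). Here, however, the model is correct, the equation is unbiased and asymptotically optimal, and we ask whether *all* its roots can be wrong. We know of no earlier example or threshold of this kind.

### 1.2 Our contribution

Suppose that the $n$-th working matrix is within $\rho_n$ of the true correlation matrix and has derivatives at most $q_n$. We show that the roots are governed by

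$$\kappa_n:=\rho_n^2L_n,\qquad\text{where}\quad L_n:=\min\{n,\ \log(1+q_n^2/n)\}.\tag{2}$$

Consider the Gaussian linear model of Example 2.1, in which $2\le p<m$, and a pair $(\rho_n,q_n)$ which is regular in the sense of Definition 2.2. For well-conditioned, consistent working matrices, these bounds guarantee:

- a consistent root if and only if $\kappa_n=o(n)$;
- a $\sqrt n$-consistent root if and only if $\kappa_n=O(1)$;
- a root equivalent to generalized least squares if and only if $\kappa_n\to0$.

The main result is the lower bound (Theorem 3.1), which displaces every root by order $\sqrt{\kappa_n/n}$. When $q_n=e^{cn}$ and $\rho_n=1$, our equation loses an arbitrarily small fraction of the information of a single individual, uniformly in $n$ and $\beta$, and yet it has no consistent root.

The matching upper bound (Theorem 4.1) holds in the conditional marginal model of [2], under the design assumptions of that article and with two conditional moments. It requires the working matrices to be well conditioned near the true parameter.

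The example works as follows. By betting on the signs of residuals, we build a sparse random set $\Gamma$ of values of $\beta_1$ on which the last component of $\mathbf g_n^*$ is abnormally large. We then turn the first component into a staircase in $\beta_1$, which is nearly flat outside $\Gamma$. With high probability, the first equation forces $\beta_1$ into $\Gamma$, and the last equation then gives a wrong value of $\beta_p$.

Several ingredients are known. The nested intervals used for betting are the standard way of showing that threshold functions have infinite sequential complexity ([12], [13]). The staircase uses the contraction of a random affine recursion in a fractional moment, as in [9]. The upper bound combines Nemirovski's inequality [5], chaining, and the separation of a norm into a mean and a fluctuation, as in [4]. Existence of roots comes from Brouwer's theorem, as in [7].

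Section 2 contains the assumptions. The example is constructed in Section 3. Section 4 gives the upper bound and the resulting characterization. Three technical lemmas are proved in Appendices A–C.

## 2 The Model Assumptions and Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbf A\le\mathbf B$ if $\mathbf B-\mathbf A$ is non-negative definite. The letters $C,c$ stand for positive constants which may change from line to line. The true parameter is $\beta_0$, and $B_r$ is the closed ball of radius $r$ around it.

As in [2], the responses $\mathbf y_i\in\mathbb R^m$ generate the filtration $(\mathcal F_i)$, and the $m\times p$ matrices $\mathbf X_i$, with rows $\mathbf x_{ij}^T$, are non-random. For $\beta$ in an open set $\mathcal T\subset\mathbb R^p$,

$$E_\beta(y_{ij}|\mathcal F_{i-1})=\mu(\mathbf x_{ij}^T\beta),\qquad \mathrm{Var}_\beta(y_{ij}|\mathcal F_{i-1})=\mu'(\mathbf x_{ij}^T\beta)>0.$$

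The vector $\mu_i(\beta)$ contains these means, and the diagonal matrix $\mathbf A_i(\beta)$ contains these variances. We put $\varepsilon_i=\mathbf y_i-\mu_i(\beta_0)$ and $\mathbf H_n^{\rm indep}(\beta)=\sum_{i\le n}\mathbf X_i^T\mathbf A_i(\beta)\mathbf X_i$.

We use three conditions from [2]:

$(A)$ $\ \mathcal R_n^*(\beta)$ is symmetric, positive definite and continuously differentiable in $\beta$;

$(B)$ $\ \mathcal R_n^*(\beta)$ is $\mathcal F_n$-measurable;

$(C)$ $\ \mathcal R_{n-1}^*(\beta)-\overline{\mathbf R}_n^{(c)}(\beta)\to0$ in $P_\beta$-probability for every $\beta$, where $\overline{\mathbf R}_n^{(c)}(\beta)$ is the true conditional correlation matrix.

As in [2], a working matrix need not have a unit diagonal. The information of an estimating function $\mathbf g_n$ is

$$\mathcal E[\mathbf g_n(\beta)]=\Big\{E_\beta\frac{\partial\mathbf g_n}{\partial\beta^T}\Big\}^T\{\mathrm{Cov}_\beta\,\mathbf g_n\}^{-1}E_\beta\frac{\partial\mathbf g_n}{\partial\beta^T}.$$

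A sequence is *asymptotically optimal* if it asymptotically maximizes this matrix among martingale transforms of the residuals (Definition 3.8 of [2]). Theorem 3.9 of [2] states that (1) is asymptotically optimal under $(A)$–$(C)$, provided that, for each $\beta$, $\lambda_{\min}[\mathbf H_n^{\rm indep}(\beta)]\to\infty$ and the eigenvalues of the true and working matrices are bounded below by a positive constant.

**Example 2.1** (The Gaussian model) Let $2\le p<m$, $\mathcal T=\mathbb R^p$ and $\mathbf y_i=\mathbf X\beta+\varepsilon_i$. Here $\mathbf X$ has rank $p$, the $\varepsilon_i$ are i.i.d. $N(0,\mathbf R)$, and $\mathbf R$ is a positive definite correlation matrix. Put $\mathbf J=\mathbf X^T\mathbf R^{-1}\mathbf X$. The optimal estimating function is the score $\overline{\mathbf g}_n(\beta)=n\mathbf J(\bar\beta_n-\beta)$, where

$$\bar\beta_n=(n\mathbf J)^{-1}\sum_{i\le n}\mathbf X^T\mathbf R^{-1}\mathbf y_i$$

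is the generalized least squares estimator. Its information is $n\mathbf J$.

**Definition 2.2** *A pair of sequences $(\rho_n,q_n)$ is **regular** if:*

$(G_1)$ *$\rho_n\in(0,1]$ is non-increasing, and $n^\gamma\rho_n$ is non-decreasing for some $\gamma\in[0,1/2)$;*

$(G_2)$ *$q_n\ge1$ is non-decreasing, $q_n/\sqrt n$ is eventually non-decreasing and tends to infinity, and $L_{2n}=O(L_n)$.*

*In the Gaussian model, $\mathcal C(\rho,q)$ is the class of sequences $\{\mathcal R_n^*(\beta)\}_n$ which satisfy $(A)$–$(C)$ and, for all $n\ge1$, $\beta\in\mathbb R^p$ and $l\le p$,*

$$\tfrac12\mathbf R\le\mathcal R_{n-1}^*(\beta)\le2\mathbf R,\qquad\|\mathcal R_{n-1}^*(\beta)-\mathbf R\|\le\rho_n,\qquad\Big\|\frac{\partial\mathcal R_{n-1}^*(\beta)}{\partial\beta_l}\Big\|\le q_n.\tag{3}$$

By the theorem just quoted, every member of $\mathcal C(\rho,q)$ gives an asymptotically optimal equation.

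## 3 Optimal Estimating Equations without Consistent Roots

We begin with the lower bound. The working matrices in it do not depend on $\beta_0$.

**Theorem 3.1** *Consider the Gaussian model and a regular pair $(\rho_n,q_n)$. There exist $b>0$ and a member of $\mathcal C(\rho,q)$, infinitely differentiable in $\beta$, with the following properties. Let $E_n$ be the event that every root $\beta\in\mathbb R^p$ of $\mathbf g_n^*$ satisfies*

$$\|\beta-\bar\beta_n\|\ge b\sqrt{\kappa_n/n}.$$

*(a) For every $\beta_0$, $P_{\beta_0}(E_n)\to1$.*

*(b) If $p\ge3$ and $q_n\ge n^4$ for all large $n$, then for every $\beta_0$,*

$$P_{\beta_0}(E_n\text{ occurs for all large }n)=1.$$

*(c) There are constants $\eta_n=o(n)$ such that $(n-\eta_n)\mathbf J\le\mathcal E[\mathbf g_n^*(\beta)]\le n\mathbf J$ for all $n$ and $\beta$. If $\liminf_nL_n/n>0$, the sequence can be chosen so that $\sup_n\eta_n$ is as small as we wish.*

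Taking $\rho_n=1$ and $q_n=e^{cn}$, and using $\bar\beta_n\to\beta_0$ a.s., we obtain the following consequence.

**Corollary 3.2** *In the Gaussian model, let $c,\eta>0$. There exist $r>0$ and an asymptotically optimal equation (1), satisfying (3) with $\rho_n=1$ and $q_n=e^{cn}$, such that:*

*(a) $\mathcal E[\mathbf g_n^*(\beta)]\ge(n-\eta)\mathbf J$ for all $n$ and $\beta$;*

*(b) for every $\beta_0$, the equation has no root in $B_r$, with $P_{\beta_0}$-probability tending to one. If $p\ge3$, then almost surely it has no root in $B_r$ for all large $n$.*

**Remark 3.3** No rule for selecting among the roots can repair this equation. If the parameter set is restricted to an open set of diameter less than $r$, then on the event in (b) there is no root at all. For $p=2$, we do not know whether the almost sure statement can be achieved. The statement in probability already excludes both weakly and strongly consistent roots.

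We first carry out a construction in one real variable. Let $(\xi_i)$ be i.i.d. $N(0,1)$, let $\mathcal B$ and $\mathcal S$ be two different residue classes modulo 4, and fix $\epsilon\in(0,1]$. For $i\in\mathcal B\cup\mathcal S$ we define a smooth random function $u_i:\mathbb R\to\mathbb R$, which depends only on the $\xi_j$ with $j<i$, $j\in\mathcal B\cup\mathcal S$.

The construction has one stage for each power of two $N\ge N_0$, where $N_0$ is a large power of two. Sums over $N$ always run over these values. The constants of stage $N$ are

$$Q=\frac{q_{N/4}}{\sqrt N},\qquad G=\min\{N^{3/8},Q^{1/8}\},\qquad\ell=\Big\lfloor\frac{L_{N/4}}{100}\Big\rfloor,$$

$$\alpha=\epsilon\rho_{2N},\qquad V=G^7\sqrt N,\qquad h=\frac{\alpha2^{-\ell}}{V},\qquad w=16^{-\ell}h.$$

We add the subscript $N$ when needed. By $(G_2)$, the numbers $Q$, $G$ and $\ell$ tend to infinity with $N$. If $q_n\ge n^4$ eventually, then

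$$G=N^{3/8}\quad\text{and}\quad\ell\ge c\log N\qquad\text{for all large }N.\tag{4}$$

*The bets.* Fix a smooth function $\varphi$, supported in $(0,1)$, with $|\varphi|\le1$, $\varphi=1$ on $[1/8,2/8]$ and $\varphi=-1$ on $[5/8,6/8]$. Given a compact interval $I$ of length at most $h$, transport $\varphi$ to $I$ by the increasing affine map from $[0,1]$ onto $I$. Let $\varphi_I$ be the $h$-periodic extension which vanishes outside $I+h\mathbb Z$. Let $I^+$ and $I^-$ be the images of $[1/8,2/8]$ and $[5/8,6/8]$.

The set $\mathcal B\cap(N/4,N/2]$ has $N/16$ elements. If $i_0$ is the first of them, put $\tau=h\Phi(\xi_{i_0})$, where $\Phi$ is the standard normal distribution function. Thus $\tau$ is uniform on $[0,h]$. From the following elements, form $\ell$ consecutive blocks of size $d=\lfloor N/(32\ell)\rfloor$. Since $\ell\le N/400$, we have $N/64\le\ell d\le N/32$.

Let $Z_j$ be the sum of the $\xi_i$ over block $j$, and define

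$$I_0=[\tau,\tau+2^{-\ell}h],\qquad I_j=\begin{cases}I_{j-1}^+&\text{if }Z_j\ge0,\\ I_{j-1}^-&\text{if }Z_j<0.\end{cases}$$

Put $u_i=\alpha\varphi_{I_{j-1}}$ for $i$ in block $j$, and $u_i=0$ for those $i\in\mathcal B$ which belong to no block of any stage. The interval $I_\ell$ has length $w$. We set

$$\Gamma_N=I_\ell+h\mathbb Z,\qquad\Gamma(n)=\bigcup_{N:\ N/2<n<2N}\Gamma_N.$$

*The staircase.* Fix a smooth probability density $\psi$ supported in $(0,1)$, and let $t_N$ be the left endpoint of $I_\ell$. Define the smooth $h$-periodic function $s_N$ by

$$s_N(t_N+x)=x-h\int_0^{x/w}\psi(y)\,dy,\qquad0\le x\le h.$$

This function is known at time $N/2$, and satisfies

$$s_N'=1\text{ outside }\Gamma_N,\qquad|s_N|\le h,\qquad|s_N'|\le C16^\ell,\qquad E|s_N'(t)|\le2\text{ for all }t.\tag{5}$$

The last bound holds because $t_N$ is uniform modulo $h$, and the integral of $|s_N'|$ over a period is at most $2h$.

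Let $a_N(\cdot)$ vanish outside $(N/2,2N)$, equal $N$ at $N$, and be linear on $[N/2,N]$ and on $[N,2N]$. Then

$$\sum_Na_N(n)=n\quad\text{for }n\ge N_0,\qquad|a_N(n)-a_N(n-1)|\le2.\tag{6}$$

We now define a martingale $z_N$ which follows $a_N$ with high probability. Put $z_N(0)=0$ and $z_N(n)=z_N(n-1)+v_N(n)\xi_n$. Here

$$v_N(n)=\frac G{\sqrt N}\,[z_N(n-1)-a_N(n)]$$

if $n\in\mathcal S\cap(N/2,2N]$ and $|z_N(n-1)-a_N(n)|\le G^6N$, and $v_N(n)=0$ otherwise. Thus $|v_N(n)|\le V$. For $i\in\mathcal S$, put $u_i=\sum_Nv_N(i)s_N$. This sum has at most two non-zero terms.

Finally, we let

$$\Lambda_n(t)=\sum_{i\le n,\,i\in\mathcal B}u_i(t)\xi_i,\qquad M_n(t)=\sum_{i\le n,\,i\in\mathcal S}u_i(t)\xi_i=\sum_Nz_N(n)s_N(t).$$

In the next three lemmas, $N_0$ is sufficiently large.

**Lemma 3.4** *For all $i$ and $t$, we have $|u_i(t)|\le\epsilon\rho_i$, $|u_i'(t)|\le\epsilon q_i$ and*

$$E\,u_i(t)^2\le2\sum_{N:\ N/4<i\le2N}2^{-\ell_N}.$$

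**Proof:** Stage $N$ contributes to $u_i$ only if $N/4<i\le2N$, and then $\alpha\le\epsilon\rho_i$. A bet is bounded by $\alpha$. It vanishes at $t$ unless $t\in I_0+h\mathbb Z$, an event of probability $2^{-\ell}$. A staircase term is bounded by $Vh=\alpha2^{-\ell}$. This gives the first and the third assertion.

The derivative of a bet is at most $C\alpha/w=CV32^\ell$, and that of a staircase term is at most $CV16^\ell$. Moreover, $V\le Q^{7/8}\sqrt N$ and $32^\ell\le(1+4Q^2)^{0.035}$. Both derivatives are therefore at most $CQ^{0.95}\sqrt N=o(q_{N/4})$. $\square$

The proofs of the following two lemmas are in Appendices A and B.

**Lemma 3.5** *Let $b_N=\alpha\sqrt{\ell N}/48$. There is an event $\Omega_N$, with $P(\Omega_N^c)\le C\ell^{-2}$, on which*

$$\inf_{t\in\Gamma_N}\Lambda_n(t)\ge2b_N\quad\text{and}\quad\inf_{t\in\mathbb R}\Lambda_n(t)\ge-b_N,\qquad\text{for all }N/2<n<2N.$$

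**Lemma 3.6** *(a) $E\max_{i\le n}\sup_tM_i(t)^2\le Cn$.*

*(b) There are positive constants $\delta_n\to0$ such that, for $n\ge N_0$ and every non-random interval $U$ of length $|U|$,*

$$E\Big(\int_{U\setminus\Gamma(n)}|n-M_n'(t)|\,dt\Big)^{3/4}\le(n|U|)^{3/4}\delta_n.$$

*If $q_n\ge n^4$ eventually, then $\delta_n\le Cn^{-9/16}$.*

**Proof of Theorem 3.1:** We may assume that $\mathbf J=\mathbf I$. Indeed, the substitution $\beta\mapsto\mathbf J^{1/2}\beta$, $\mathbf X\mapsto\mathbf X\mathbf J^{-1/2}$ maps roots to roots and preserves (c). It changes derivatives and distances by bounded factors, which are absorbed in $\epsilon$ and $b$.

We first define the working matrices. Since $m>p$, there is a vector $\nu$ with $\mathbf X^T\nu=0$ and $\nu^T\mathbf R\nu=1$. The variables $\xi_i=\nu^T\mathbf y_i$ are observable, and are i.i.d. $N(0,1)$ under every $P_{\beta_0}$. The whole sequence $(\xi_i)$ is independent of $\mathbf S_n:=n\bar\beta_n\sim N(n\beta_0,n\mathbf I)$. For $\mathbf u\in\mathbb R^p$, let

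$$\mathbf W(\mathbf u)=\mathbf R^{-1}+\mathbf R^{-1}\mathbf X\mathbf u\nu^T+\nu\mathbf u^T\mathbf X^T\mathbf R^{-1}.$$

This matrix is symmetric, and $\mathbf X^T\mathbf W(\mathbf u)=\mathbf X^T\mathbf R^{-1}+\mathbf u\nu^T$. On a small ball around $0$, the map $\mathbf u\mapsto\mathbf W(\mathbf u)^{-1}$ is smooth, has bounded derivatives, and lies between $\mathbf R/2$ and $2\mathbf R$. Its value at $0$ is $\mathbf R$.

Let $k=\min\{p-1,2\}$. We use $k$ copies of the construction above, indexed by $l\le k$, with pairwise different residue classes $\mathcal B_l,\mathcal S_l$. If $\mathbf e_1,\dots,\mathbf e_p$ is the standard basis, put

$$\mathbf u_i(\beta)=\begin{cases}u_i(\beta_l)\,\mathbf e_l&\text{if }i\in\mathcal S_l,\\ u_i(\beta_l)\,\mathbf e_p&\text{if }i\in\mathcal B_l,\\ 0&\text{for all other }i,\end{cases}\qquad\mathcal R_{i-1}^*(\beta)=\mathbf W(\mathbf u_i(\beta))^{-1}.$$

For small $\epsilon$, conditions $(A)$, $(B)$ and (3) hold, by construction and Lemma 3.4. The same lemma gives $\sup_\beta E\|\mathbf u_i(\beta)\|^2\to0$, which implies $(C)$. The estimating function is

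$$\mathbf g_n^*(\beta)=\mathbf S_n-n\beta+\sum_{i\le n}\mathbf u_i(\beta)\xi_i.\tag{7}$$

We now prove (c). By (7), $E_\beta[\partial\mathbf g_n^*/\partial\beta^T]=-n\mathbf I$ and $\mathrm{Cov}_\beta[\mathbf g_n^*(\beta)]=n\mathbf I+\Sigma_n$, where $\Sigma_n=\sum_{i\le n}E[\mathbf u_i(\beta)\mathbf u_i(\beta)^T]$. Hence

$$n\mathbf I-\Sigma_n\le n^2(n\mathbf I+\Sigma_n)^{-1}=\mathcal E[\mathbf g_n^*(\beta)]\le n\mathbf I.$$

By Lemma 3.4, $\|\Sigma_n\|\le\eta_n:=C\sum_{N_0\le N<4n}N2^{-\ell_N}=o(n)$. If $\liminf L_n/n>0$, the full series converges, and its sum tends to $0$ as $N_0\to\infty$.

We turn to (a) and (b). Let $F_n^{(l)}(t)=nt-M_n^{(l)}(t)$. By (7), every root $\beta$ satisfies

$$F_n^{(l)}(\beta_l)=S_{n,l}\quad(l\le k),\qquad n(\beta_p-\bar\beta_{n,p})=\sum_{l\le k}\Lambda_n^{(l)}(\beta_l).\tag{8}$$

Let $K_n=\min\{\log n,\delta_n^{-1/2}\}\to\infty$, and let $E_n'$ be the event that, for each $l\le k$:

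- $|S_{n,l}-n\beta_{0,l}|\le K_n\sqrt n$ and $\sup_t|M_n^{(l)}(t)|\le K_n\sqrt n$;
- $\Omega_N^{(l)}$ occurs for each $N$ with $N/2<n<2N$.

By Lemmas 3.5 and 3.6(a), $P_{\beta_0}(E_n')\to1$.

Under the hypotheses of (b), $E_n'$ occurs almost surely for all large $n$. To see this, note that $K_n=\log n$ eventually. The bound on $S_{n,l}$ follows from the law of the iterated logarithm. The bound on $M_n^{(l)}$ follows from Lemma 3.6(a), Chebyshev's inequality and the Borel–Cantelli lemma along the powers of two. Finally, $\sum_N\ell_N^{-2}<\infty$ by (4).

Let $U_l=\{t:|t-\beta_{0,l}|\le2K_n/\sqrt n\}$, and define

$$D_{n,l}=\big\{S_{n,l}\in F_n^{(l)}\big(U_l\setminus\Gamma^{(l)}(n)\big)\big\}.$$

Given $(\xi_i)$, the variable $S_{n,l}$ has a density bounded by $n^{-1/2}$. The image of a set under $F_n^{(l)}$ has measure at most the integral of $|(F_n^{(l)})'|$ over that set. Since $\min\{1,x\}\le x^{3/4}$, Lemma 3.6(b) gives

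$$P_{\beta_0}(D_{n,l})\le(\sqrt n\,|U_l|)^{3/4}\delta_n=(4K_n)^{3/4}\delta_n\to0.$$

Under the hypotheses of (b), the events $D_{n,1}$ and $D_{n,2}$ are independent, because they involve different coordinates of $\mathbf S_n$ and disjoint sets of the $\xi_i$. Thus

$$P_{\beta_0}(D_{n,1}\cap D_{n,2})\le C(\log n)^{3/2}n^{-9/8},$$

which is summable.

It remains to show that $E_n$ occurs whenever $E_n'$ occurs and at least one $D_{n,l}$ does not. Let $\beta$ be any root. By (8), $\beta_l\in U_l$. Since $D_{n,l}$ fails, $\beta_l\in\Gamma_N^{(l)}$ for some $N$ with $N/2<n<2N$. By (8) and Lemma 3.5,

$$n(\beta_p-\bar\beta_{n,p})\ge2b_N-(k-1)b_N\ge b_N.$$

Conditions $(G_1)$ and $(G_2)$ give $\rho_{2N}\ge\rho_n/2$ and $\ell_N\ge cL_n$. Hence $b_N\ge b\sqrt{n\kappa_n}$ for a constant $b>0$. $\square$

## 4 Existence of Consistent Roots and Sharpness

We return to the general model of Section 2. All probabilities refer to $P_{\beta_0}$. Let $\lambda_n=\lambda_{\min}[\mathbf H_n^{\rm indep}(\beta_0)]$. We introduce the following assumptions, in which $r_0,c_0,C_0$ are positive constants and $B_{r_0}\subset\mathcal T$.

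$(D)$ The link $\mu$ is twice continuously differentiable on $\mathbb R$ with $\mu'>0$, the covariates are bounded, $\lambda_n\to\infty$, and $\lambda_{\max}[\mathbf H_n^{\rm indep}(\beta_0)]=O(\lambda_n)$.

$(W)$ Almost surely, $c_0\mathbf I\le\mathcal R_n^*(\beta)\le C_0\mathbf I$ for all $n$ and $\beta\in B_{r_0}$.

$(Q)$ There are constants $\rho_i\in(0,C_0]$, non-decreasing constants $q_i\ge1$, and a sequence $\{\mathcal R_n^\circ(\beta)\}_n$ satisfying $(A)$, $(B)$ and $(W)$, such that almost surely, for all $i$, $l$ and $\beta\in B_{r_0}$,

$$\Big\|\frac{\partial\mathcal R_{i-1}^\circ(\beta)}{\partial\beta_l}\Big\|\le C_0,\qquad\|\mathcal R_{i-1}^*(\beta)-\mathcal R_{i-1}^\circ(\beta)\|\le\rho_i,\qquad\Big\|\frac{\partial\mathcal R_{i-1}^*(\beta)}{\partial\beta_l}\Big\|\le q_i.$$

The pair $(\rho_n,q_n)$ need not be regular. Under $(W)$, one can always take $\mathcal R_n^\circ=c_0\mathbf I$ and $\rho_i=C_0$, so that $(Q)$ restricts only the derivative. We define

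$$\bar\rho_n^2=\frac1{\lambda_n}\sum_{i\le n}\|\mathbf X_i\|^2\rho_i^2,\qquad\bar\kappa_n=\bar\rho_n^2\min\{n,\ \log(1+q_n^2/\lambda_n)\}.$$

Under $(D)$ we have $\sum_{i\le n}\|\mathbf X_i\|^2=O(\lambda_n)$, so $\bar\rho_n$ is bounded.

**Theorem 4.1** *Suppose that $(A)$, $(B)$, $(D)$, $(W)$ and $(Q)$ hold, and that $\bar\kappa_n=o(\lambda_n)$. There exists $r_1>0$ such that the set $\mathcal Z_n$ of roots of $\mathbf g_n^*$ in $B_{r_1}$ has the following properties.*

*(a) Almost surely, $\mathcal Z_n$ is non-empty for all large $n$, and $\sup_{\beta\in\mathcal Z_n}\|\beta-\beta_0\|\to0$.*

*(b) $\sup_{\beta\in\mathcal Z_n}\sqrt{\lambda_n}\,\|\beta-\beta_0\|\le C\sqrt{\bar\kappa_n}+O_P(1)$.*

*(c) If $\bar\kappa_n\to0$, then $\sup_{\beta\in\mathcal Z_n}\|\beta-\beta_0-\mathbf H_n^{-1}\mathbf g_n^*(\beta_0)\|=o_P(\lambda_n^{-1/2})$, where*

$$\mathbf H_n=\sum_{i\le n}\mathbf X_i^T\mathbf A_i(\beta_0)^{1/2}\mathcal R_{i-1}^*(\beta_0)^{-1}\mathbf A_i(\beta_0)^{1/2}\mathbf X_i.$$

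*The hypothesis $\bar\kappa_n=o(\lambda_n)$ holds in particular if $\log q_n=o(\lambda_n)$.*

**Remark 4.2** The design conditions in $(D)$ follow from the hypotheses of Theorem 4.13 of [2]. Write $\mathbf P_n=\mathbf H_n^{\rm indep}(\beta_0)$. That theorem assumes that $\lambda_n\to\infty$, and its condition $(K)$ says that $a_n=\lambda_{\max}(\mathbf P_n)\max_{i\le n,j\le m}\mathbf x_{ij}^T\mathbf P_n^{-1}\mathbf x_{ij}$ is bounded. Now $a_n\ge\max_{i\le n,j\le m}\|\mathbf x_{ij}\|^2$. Also, for a fixed $n_0$ with $\lambda_{n_0}>0$ and all $n\ge n_0$,

$$\lambda_{n_0}/\lambda_n\le\mathrm{tr}(\mathbf P_n^{-1}\mathbf P_{n_0})\le Ca_n/\lambda_{\max}(\mathbf P_n).$$

Thus, for working matrices satisfying $(W)$, conditions $(C_1)$–$(C_5)$ of [2] can be replaced by $\log q_n=o(\lambda_n)$.

The proof uses a maximal inequality, which is proved in Appendix C.

**Lemma 4.3** *For each $\beta\in B_r$, let $f_1(\beta),\dots,f_n(\beta)$ be real martingale differences, with $f_i(\beta_0)=0$. Suppose that*

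$$|f_i(\beta)|\le U_i,\qquad|f_i(\beta)-f_i(\beta')|\le V_i\|\beta-\beta'\|,$$

*where $U_i,V_i$ are $\mathcal F_i$-measurable, $\sum_iE(U_i^2|\mathcal F_{i-1})\le\sigma^2$ and $\sum_iE(V_i^2|\mathcal F_{i-1})\le v^2$, for constants $\sigma,v>0$. Then*

$$\max_{k\le n}\sup_{\beta\in B_r}\Big|\sum_{i\le k}f_i(\beta)\Big|\le C\sigma\min\{n,\log(1+r^2v^2/\sigma^2)\}^{1/2}+\zeta,$$

*where $\zeta\ge0$, $E\zeta^2\le C\min\{\sigma^2,r^2v^2\}$, and $C$ depends only on $p$.*

**Proof of Theorem 4.1:** Throughout, $n$ is large. Let $\mathbf W_i(\beta)=\mathbf A_i(\beta)^{1/2}\mathcal R_{i-1}^*(\beta)^{-1}\mathbf A_i(\beta)^{-1/2}$, and define $\mathbf W_i^\circ$ in the same way from $\mathcal R_{i-1}^\circ$. With $\widetilde{\mathbf A}_i(\beta)=\int_0^1\mathbf A_i(\beta_0+s(\beta-\beta_0))\,ds$, we have

$$\mathbf g_n^*(\beta)=\mathbf g_n^*(\beta_0)+\mathbf Z_n(\beta)-\mathbf K_n(\beta)(\beta-\beta_0),\tag{9}$$

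where

$$\mathbf Z_n(\beta)=\sum_{i\le n}\mathbf X_i^T[\mathbf W_i(\beta)-\mathbf W_i(\beta_0)]\varepsilon_i,\qquad\mathbf K_n(\beta)=\sum_{i\le n}\mathbf X_i^T\mathbf W_i(\beta)\widetilde{\mathbf A}_i(\beta)\mathbf X_i.$$

By $(D)$ and $(W)$, the matrix $\mathbf W_i(\beta)\mathbf A_i(\beta)$ is symmetric and at least $c\mathbf I$. It differs from $\mathbf W_i(\beta)\widetilde{\mathbf A}_i(\beta)$ by at most $C\|\beta-\beta_0\|$ in norm. Hence there is $r_1\le r_0/2$ such that

$$\mathbf v^T\mathbf K_n(\beta)\mathbf v\ge c\lambda_n\|\mathbf v\|^2,\qquad\forall\mathbf v\in\mathbb R^p,\ \beta\in B_{r_1}.\tag{10}$$

In particular,

$$c\lambda_n\|\beta-\beta_0\|\le\|\mathbf g_n^*(\beta_0)\|+\|\mathbf Z_n(\beta)\|,\qquad\forall\beta\in\mathcal Z_n.\tag{11}$$

Since $E(\|\varepsilon_i\|^2|\mathcal F_{i-1})\le C$, Doob's inequality gives

$$E\max_{k\le n}\|\mathbf g_k^*(\beta_0)\|^2\le C\lambda_n.\tag{12}$$

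We next estimate $\mathbf Z_n$. Put $x=q_n^2/\lambda_n$ and $\theta_n=\bar\rho_n\sqrt{x\wedge1}+\lambda_n^{-1/2}$. The sequence $\theta_n$ is bounded, and it tends to $0$ if $\bar\kappa_n\to0$. Let $r=t/\sqrt{\lambda_n}$, with $1\le t\le r_0\sqrt{\lambda_n}$.

For $i\le n$, the difference $\mathbf W_i-\mathbf W_i^\circ$ is bounded by $C\rho_i$ and is $Cq_n$-Lipschitz on $B_{r_0}$. We apply Lemma 4.3, coordinate by coordinate, to its contribution to $\mathbf Z_k$, with $\sigma=C\bar\rho_n\sqrt{\lambda_n}$ and $v=Cq_n\sqrt{\lambda_n}$. The elementary inequalities

$$\log(1+xy)\le\log(1+x)+\log(1+(x\wedge1)y),\qquad\log(1+y^2)\le y\qquad(y\ge0)$$

show that

$$\bar\rho_n^2\min\{n,\log(1+xt^2/\bar\rho_n^2)\}\le\bar\kappa_n+\theta_nt.$$

We also have

$$\min\{\bar\rho_n^2,xt^2\}\le C\theta_nt,\qquad r^2\le r_0\theta_nt.\tag{13}$$

The matrices $\mathbf W_i^\circ$ are $C$-Lipschitz. Lemma 4.3, with $v=C\sqrt{\lambda_n}$ and $\sigma=rv$, bounds their contribution by $Cr\sqrt{\lambda_n}$ in $L^2$. Altogether,

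$$\lambda_n^{-1/2}\max_{k\le n}\sup_{\beta\in B_r}\|\mathbf Z_k(\beta)\|\le C\sqrt{\bar\kappa_n}+\zeta_{n,t},\qquad E\zeta_{n,t}^2\le C\theta_nt.\tag{14}$$

We now prove (a). Let $n_j=\max\{n:\lambda_n\le2^j\}$. Since $0\le\lambda_{n+1}-\lambda_n\le C$, we have $\lambda_{n_j}/2^j\to1$. Apply (12) and (14) with $n=n_j$ and $t=r_0\sqrt{\lambda_n}$. For these values, $E\zeta_{n,t}^2/\lambda_n\le C2^{-j/2}$, which is summable. By the Borel–Cantelli lemma and $\bar\kappa_n=o(\lambda_n)$,

$$\|\mathbf g_n^*(\beta_0)\|+\sup_{\beta\in B_{r_0}}\|\mathbf Z_n(\beta)\|=o(\lambda_n)\quad\text{a.s.}$$

By (9) and (10), $(\beta-\beta_0)^T\mathbf g_n^*(\beta)<0$ on the boundary of $B_{r_1}$ for all large $n$. There is then a root in $B_{r_1}$. Otherwise, the continuous map $\beta\mapsto\beta_0+r_1\mathbf g_n^*(\beta)/\|\mathbf g_n^*(\beta)\|$ of $B_{r_1}$ into itself would have no fixed point, contrary to Brouwer's theorem. The convergence follows from (11).

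To prove (b), let $\zeta_n^*=\sum_j2^{-3j/4}\zeta_{n,2^j}$, where the sum is over $1\le2^j\le r_0\sqrt{\lambda_n}$. Then $E(\zeta_n^*)^2\le C\theta_n$. For $\beta\in B_{r_1}$, put $t(\beta)=\max\{1,\sqrt{\lambda_n}\|\beta-\beta_0\|\}$. Applying (14) with the power of two in $[t(\beta),2t(\beta))$, we get

$$\lambda_n^{-1/2}\|\mathbf Z_n(\beta)\|\le C\sqrt{\bar\kappa_n}+2\zeta_n^*\,t(\beta)^{3/4}.\tag{15}$$

We insert this in (11) and use Young's inequality. Every $\beta\in\mathcal Z_n$ then satisfies

$$t(\beta)\le C\big\{1+\lambda_n^{-1/2}\|\mathbf g_n^*(\beta_0)\|+\sqrt{\bar\kappa_n}+(\zeta_n^*)^4\big\},$$

and (b) follows.

Finally, suppose that $\bar\kappa_n\to0$. Uniformly over $\mathcal Z_n$, we have $t(\beta)=O_P(1)$ by (b), and $\mathbf Z_n(\beta)=o_P(\sqrt{\lambda_n})$ by (15). Note that $\mathbf K_n(\beta_0)=\mathbf H_n$ and

$$\|\mathbf W_i(\beta)-\mathbf W_i(\beta_0)\|\le C\min\{\rho_i,q_n\|\beta-\beta_0\|\}+C\|\beta-\beta_0\|.$$

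The Cauchy–Schwarz inequality and (13) give $\|\mathbf K_n(\beta)-\mathbf H_n\|\le C\lambda_n\sqrt{\theta_nt(\beta)}$. By (9),

$$\mathbf H_n(\beta-\beta_0)-\mathbf g_n^*(\beta_0)=o_P(\sqrt{\lambda_n}),$$

uniformly over $\mathcal Z_n$. Part (c) now follows from (10). $\square$

The example of Section 3 needs two coordinates, one to be trapped and one to be displaced. The next result shows that this is unavoidable.

**Proposition 4.4** *Let $p=1$, and suppose that $(A)$, $(B)$, $(D)$ and $(W)$ hold. Then the distance from $\beta_0$ to the set of roots of $\mathbf g_n^*$ tends to $0$ almost surely, and is $O_P(\lambda_n^{-1/2})$.*

**Proof:** Relations (9) and (10) do not use $(Q)$. For each fixed $\beta\in B_{r_1}$, the sequence $\mathbf g_n^*(\beta_0)+\mathbf Z_n(\beta)$ is a centered martingale with variance at most $C\lambda_n$, where $C$ does not depend on $\beta$. By Doob's inequality along the sequence $n_j$ above, it is $o(\lambda_n)$ a.s.

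For each rational $r\in(0,r_1]$, we therefore have

$$\mathbf g_n^*(\beta_0-r)>0>\mathbf g_n^*(\beta_0+r)$$

for all large $n$, almost surely. For $r=t/\sqrt{\lambda_n}$, the same inequalities hold with probability at least $1-C/t^2$, by Chebyshev's inequality. Both claims follow from the intermediate value theorem. $\square$

We can now combine the two bounds. A *sequence of roots* is a sequence of random vectors $\hat\beta_n$ which solve (1) with probability tending to one. For strong consistency, we require that they solve it for all large $n$, almost surely.

**Theorem 4.5** *Consider the Gaussian model, a regular pair $(\rho_n,q_n)$ and any $\beta_0$. Every member of $\mathcal C(\rho,q)$ has a sequence of roots which is:*

*(a) strongly consistent if and only if $\kappa_n=o(n)$, and the same is true for weak consistency;*

*(b) $\sqrt n$-consistent if and only if $\kappa_n=O(1)$;*

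*(c) equal to $\bar\beta_n+o_P(n^{-1/2})$ if and only if $\kappa_n\to0$.*

**Proof:** Since $\bar\beta_n-\beta_0=O_P(n^{-1/2})$, the necessity of all three conditions follows from Theorem 3.1(a).

For sufficiency, we apply Theorem 4.1 with $\mathcal R_n^\circ=\mathbf R$, and let $\hat\beta_n$ be the lexicographically smallest point of the compact set $\mathcal Z_n$. Here $\lambda_n$ is proportional to $n$, and $(G_1)$ gives $\sum_{i\le n}\rho_i^2\le Cn\rho_n^2$. Hence $\bar\kappa_n\le C\kappa_n$, which proves (a) and (b).

By $(C)$ and (3), $E\|\mathcal R_{n-1}^*(\beta_0)^{-1}-\mathbf R^{-1}\|^2\to0$. It follows that $\mathbf H_n/n\to\mathbf J$ in probability and $\mathbf g_n^*(\beta_0)-\overline{\mathbf g}_n(\beta_0)=o_P(\sqrt n)$. Part (c) now follows from Theorem 4.1(c). $\square$

**Example 4.6** For regular pairs in the Gaussian model, Theorem 4.5 gives the following necessary and sufficient conditions.

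| Accuracy $\rho_n$ | Consistent root | $\sqrt n$-consistent root | Efficient root |
|---|---|---|---|
| $1$ | $\log q_n=o(n)$ | never guaranteed | never guaranteed |
| $n^{-\gamma}$, $0<\gamma<1/2$ | always | $\log q_n=O(n^{2\gamma})$ | $\log q_n=o(n^{2\gamma})$ |

Regularity includes $q_n/\sqrt n\to\infty$. Below that range, Theorem 4.1 gives a $\sqrt n$-consistent root if $q_n=O(\sqrt n)$, and an efficient one if $q_n=o(\sqrt n)$. The second row shows that, without a bound on the derivative, even uniform convergence of the working matrices at a rate $n^{-\gamma}$, $\gamma<1/2$, does not guarantee a $\sqrt n$-consistent root.

## A Proof of Lemma 3.5

Consider the contribution of stage $N$ to $\Lambda_n(t)$. If $t\in I_j+h\mathbb Z$, the completed block $j$ contributes $\alpha|Z_j|$. If $t\notin I_{j-1}+h\mathbb Z$, then block $j$ and all later blocks contribute $0$.

Since the intervals are nested, at most one block makes a negative contribution, for any $n$ and $t$. This is the last block $j$ begun by time $n$ for which $t\in I_{j-1}+h\mathbb Z$. The stage therefore contributes at least $-\alpha Z_N^*$, where $Z_N^*$ is the largest absolute value of an initial partial sum of the $\xi_i$ within one of its blocks. By Doob's inequality,

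$$E(Z_N^*)^4\le C\ell d^2\le CN^2.$$

If $n<2N$, only the stages $N'\le4N$ contribute to $\Lambda_n$. Let $Y_N=\sum_{N'\le4N}\alpha_{N'}Z_{N'}^*$. By $(G_1)$,

$$(EY_N^4)^{1/4}\le C\epsilon\rho_{8N}\sum_{N'\le4N}(4N/N')^\gamma\sqrt{N'}\le C\alpha\sqrt N.$$

Hence $P(Y_N>b_N)\le C\ell^{-2}$.

If $t\in\Gamma_N$ and $n>N/2$, stage $N$ contributes exactly $\alpha\sum_{j\le\ell}|Z_j|$. The variables $|Z_j|/\sqrt d$ are i.i.d. with mean $\sqrt{2/\pi}>3/4$. By the fourth moment inequality for centered sums,

$$P\Big(\sum_{j\le\ell}|Z_j|<\tfrac12\ell\sqrt d\Big)\le C\ell^{-2}.$$

Since $\ell d\ge N/64$, we have $\alpha\ell\sqrt d/2\ge3b_N$. Let

$$\Omega_N=\Big\{Y_N\le b_N,\ \ \alpha\sum_{j\le\ell}|Z_j|\ge3b_N\Big\}.$$

On this event, for $N/2<n<2N$, we have $\Lambda_n\ge-Y_N\ge-b_N$ everywhere, and $\Lambda_n\ge3b_N-Y_N\ge2b_N$ on $\Gamma_N$. $\square$

## B Proof of Lemma 3.6

For $i\le n$, we have $\sup_t|M_i(t)|\le\sum_{N<2n}h_N|z_N(i)|$. The martingale $h_Nz_N$ has at most $2N$ non-zero increments, each with variance at most $(hV)^2\le1$. Part (a) follows from the inequalities of Doob and Minkowski.

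For (b), let $\Delta_N(n)=z_N(n)-a_N(n)$. We claim that

$$E|\Delta_N(n)|^{3/4}\le C(N/G^2)^{3/4},\qquad\forall n.\tag{16}$$

Since $\Delta_N$ vanishes up to time $N/2$ and is constant from time $2N$ on, we may assume that $N/2<n\le2N$. We drop the subscript $N$ and put $\omega=G/\sqrt N\le N^{-1/8}$. Then

$$\Delta(n)=(1+\omega\chi_n\xi_n)\,[\Delta(n-1)-a(n)+a(n-1)],\tag{17}$$

where $\chi_n$ is the predictable indicator that $n\in\mathcal S$ and $|z(n-1)-a(n)|\le G^6N$. Let $\widetilde\Delta$ be the solution of (17) with $\chi_n$ replaced by $1_{\{n\in\mathcal S\}}$, and with $\widetilde\Delta(N/2)=0$.

For all real $x$,

$$|1+x|\le1+x+2x^8,\qquad|1+x|^{3/4}\le1+\tfrac34x-\tfrac3{32}x^2+C|x|^3.$$

Consequently, for $N_0$ large,

$$E|1+\omega\xi_1|\le1+\frac{210}N,\qquad E|1+\omega\xi_1|^{3/4}\le1-\frac{\omega^2}{16}.\tag{18}$$

We first treat $\widetilde\Delta$. Let $D=4\lceil\omega^{-2}\rceil\le8N/G^2$. By the first bound in (18), a product of at most $2N$ of the independent factors $1+\omega\xi_i$ has $L^1$ norm at most $C$. By (6), it follows that $E|\widetilde\Delta(n)|\le CD$ for $n\le N/2+D$.

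For larger $n$, iterating (17) $D$ times gives

$$\widetilde\Delta(n)=\Pi\,\widetilde\Delta(n-D)+Y,\qquad E|Y|\le CD.$$

Here $\Pi$ is a product of $D/4$ such factors, and is independent of $\widetilde\Delta(n-D)$. By the subadditivity of $x^{3/4}$ and the second bound in (18),

$$E|\widetilde\Delta(n)|^{3/4}\le e^{-1/16}E|\widetilde\Delta(n-D)|^{3/4}+CD^{3/4}.$$

By induction, $\widetilde\Delta$ satisfies (16).

We now account for the truncation. By (17) and (18),

$$E|\Delta(n)|\le(1+210/N)(E|\Delta(n-1)|+2).$$

Thus $E|\Delta(n)|\le CN$, and in particular $E|z(2N)|\le CN$. The two recursions agree unless $\max_i|z(i)|>(G^6-1)N$. By Doob's inequality, this event has probability at most $CG^{-6}$. Hölder's inequality gives

$$E\big[|\Delta(n)|^{3/4};\ \Delta(n)\ne\widetilde\Delta(n)\big]\le(CN)^{3/4}(CG^{-6})^{1/4}=C(N/G^2)^{3/4}.$$

This proves (16).

Let $t\notin\Gamma(n)$. Then $s_N'(t)=1$ whenever $a_N(n)\ne0$. By (6),

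$$n-M_n'(t)=-\sum_{N<2n}\Delta_N(n)s_N'(t).$$

The variable $\Delta_N(n)$ depends only on $(\xi_i)_{i\in\mathcal S}$, and $s_N$ depends only on $(\xi_i)_{i\in\mathcal B}$, so they are independent. Using subadditivity, Jensen's inequality, (5) and (16), we obtain

$$E\Big(\int_{U\setminus\Gamma(n)}|n-M_n'(t)|\,dt\Big)^{3/4}\le C|U|^{3/4}\sum_{N<2n}(N/G_N^2)^{3/4}.$$

We take $\delta_n=Cn^{-3/4}\sum_{N<2n}(N/G_N^2)^{3/4}$. This tends to $0$, since $G_N\to\infty$ and $N$ runs over powers of two. Under (4), the sum is $O(n^{3/16})$, and so $\delta_n=O(n^{-9/16})$. $\square$

## C Proof of Lemma 4.3

We first consider martingale differences $f_i(t)$ indexed by a finite set $T$, with $|f_i(t)|\le U_i$. We claim that

$$\max_{k\le n}\max_{t\in T}\Big|\sum_{i\le k}f_i(t)\Big|\le C\sigma\sqrt{\log(2|T|)}+\zeta,\qquad E\zeta^2\le C\sigma^2.\tag{19}$$

Let $s=2+\log|T|$, and let $|\cdot|_s$ be the $\ell^s$ norm on $\mathbb R^T$. Then $|f_i|_s\le eU_i$. For $s\ge2$, the function $\Theta(x)=|x|_s^2$ satisfies

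$$\Theta(x+y)\le\Theta(x)+\nabla\Theta(x)^Ty+(s-1)\Theta(y)$$

(see Section 2 of [5]). Put $K=\sigma\sqrt s$, $\Psi(x)=(K^2+\Theta(x))^{1/2}$ and $\Psi_k=\Psi(\sum_{i\le k}f_i)$. By the concavity of the square root,

$$E(\Psi_i-\Psi_{i-1}|\mathcal F_{i-1})\le\frac{se^2}{2K}E(U_i^2|\mathcal F_{i-1}).$$

The predictable part of $\Psi_k$, including $\Psi_0=K$, is therefore at most $C\sigma\sqrt s$. Since $|\Psi_i-\Psi_{i-1}|\le eU_i$, the martingale part has variance at most $e^2\sigma^2$. We let $\zeta$ be its maximal absolute value, and (19) follows from Doob's inequality.

Suppose now that $rv\ge\sigma$, and let $L=\log(1+r^2v^2/\sigma^2)\ge\log2$. For $j\ge0$, choose a $2^{-j}\sigma/v$-net $T_j$ of $B_r$, with $|T_j|\le(3\cdot2^jrv/\sigma)^p$. We apply (19) to $T_0$. For each $j\ge1$, we also apply it to the increments between the points of $T_j$ and their nearest points in $T_{j-1}$, for which $\sigma$ is replaced by $2^{1-j}\sigma$. Adding these bounds and using continuity, we get the upper bound

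$$C\sigma\sum_{j\ge0}2^{-j}\sqrt{L+j}+\sum_{j\ge0}\zeta_j,\qquad(E\zeta_j^2)^{1/2}\le C2^{-j}\sigma.$$

The first sum is at most $C\sigma\sqrt L$, which gives the lemma when $L\le n$. When $L>n$, we use instead

$$\sum_{i\le n}U_i\le\sigma\sqrt n+\Big|\sum_{i\le n}[U_i-E(U_i|\mathcal F_{i-1})]\Big|,$$

where the last term has second moment at most $\sigma^2$.

Finally, suppose that $rv<\sigma$. Since $f_i(\beta_0)=0$, we may replace $U_i$ by $rV_i$ and $\sigma$ by $rv$. The previous case gives the bound $Crv+\zeta$, with $E\zeta^2\le Cr^2v^2$. This suffices, because $y\log2\le\log(1+y)\le1\le n$ for $y=r^2v^2/\sigma^2\le1$. $\square$
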